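# Superquadratic outer-approximation of univariate convex functions with few auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sandwich algorithm approximates a univariate convex function by $m$ linear inequalities with error $O(m^{-2})$. Tawarmalani and Sahinidis proved that about $\sqrt k$ supporting lines give projective error $\epsilon$. Here $k=L\theta/\epsilon$, and $L$ and $\theta<\pi$ are the total length and the outer angle of the two end tangents. We show that a bounded number of continuous auxiliary variables suffices to beat the quadratic rate.

With two auxiliary variables, we obtain error $o(m^{-2})$ for each fixed function covered by their theorem. The error is $O(m^{-4})$ if the function is $C^4$ with positive second derivative. For such smooth functions, one auxiliary variable leaves the rate quadratic, and the quartic rate is optimal with two or three.

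We then give bounds that depend on $k$ alone and require no smoothness. For every $0<\gamma<1$, a constant number $j_\gamma$ of auxiliary variables reduces the number of inequalities to $O(\sqrt k/\log^\gamma k)$. With $j$ variables, where $j_\gamma\le j\le k^{1/4}/\sqrt{\log k}$, the bound is $O(\sqrt k/(j\log^\gamma k))$. In the worst case, $\Omega(\sqrt k/(j\log k))$ inequalities are necessary.

## 1. Introduction

Global optimization codes often replace univariate convex functions by polyhedral underestimators, so that bounds can be computed by linear programming. Rote [14] established quadratic convergence for several rules that select the supporting lines. Tawarmalani and Sahinidis [17, Theorem 3] did the same for their projective error rule. Later work compared rules of this kind with the best approximation of each instance [8], treated higher dimensions [1], and refined perimeter bounds for polygonal approximation [5]. In the plane of the graph, the parabola shows that the quadratic rate cannot be improved.

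A relaxation may, however, use additional variables. Ben-Tal and Nemirovski [4] exploited the symmetries of the circle to obtain formulations of logarithmic size, and there are related constructions for the parabola [2]. For arbitrary $n$-gons, the best bound we know of in the literature is Shitov's $O(n^{2/3})$ [16]. Applied to the sandwich polygon, it gives $O(k^{1/3})$ inequalities. The order $\sqrt n$ is attained for polygons inscribed in a circle [12], and for all polygons if a difference of two linear programs is allowed [6].

Exact descriptions of general polygons save more than a constant factor only in growing dimension. Indeed, a generic $n$-gon needs $m(j+3)\ge 2n$ if it is described by $m$ inequalities with $j$ auxiliary variables [10, proof of Theorem 3]. In this paper, we show that approximate descriptions improve on the quadratic rate already in fixed dimension.

Section 2 sets up the problem. In Section 3, we give an explicit system with two auxiliary variables. It converges superquadratically for each fixed convex function, and quartically for $C^4$ functions with positive second derivative. In Section 4, we improve the bound of [17] under its original hypotheses, first with a constant number of variables and then with $j$ variables. Section 5 shows that these bounds are optimal up to the factor $\log^{1-\gamma}k$.

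## 2. Relaxations with auxiliary variables

Throughout, $\phi:[x^l,x^u]\to\mathbb R$ is continuous, convex and not affine. Its two end tangents and its chord bound a triangle $\mathcal T$. The tangent sides have total length $L$ and meet at outer angle $\theta<\pi$. For a tolerance $\epsilon>0$, put $k=L\theta/\epsilon$. Logarithms are natural.

An *$(m,j)$-relaxation* is a system of at most $m$ linear inequalities in $x$, $y$ and at most $j$ further real variables, whose projection on $(x,y)$ contains the graph of $\phi$. For $x\in[x^l,x^u]$, let $\phi^o(x)$ be the infimum of the feasible $y$. The *projective error* is the supremum of the distances from the points $(x,\phi^o(x))$ to the graph of $\phi$.

**Theorem 1 ([17]).** *For $k>4$, the projective error rule reaches projective error at most $\epsilon$ after adding at most $\lceil\sqrt k-2\rceil$ supporting lines to the end tangents.*

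Call a continuous convex function on $[0,1]$ *normalized* if its slopes lie in $[0,1]$.

**Lemma 1.** *An affine change of coordinates maps the graph of $\phi$ to that of a normalized function $f$ with the following property. Suppose a system is feasible on the graph of $f$ and implies $y\ge f(x)-e$ for $x\in[0,1]$. Together with the three inequalities of $\mathcal T$, it then has projective error at most $L\theta e$ for $\phi$.*

*Proof.* Rotate the plane so that the end tangents have slopes $\pm\tan(\theta/2)$. The curve becomes a convex graph over an interval of length $L\cos(\theta/2)$. Normalizing by a shear and scalings divides vertical distances by $2L\sin(\theta/2)\le L\theta$. Each point $(x,\phi^o(x))$ lies in the region between the curve and its end tangents. In the new coordinates, this region lies below the graph of $f$. □

For normalized $f$ and $p\in[0,1]$, the slack of the supporting line with slope $p$ is
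$$S_p(x)=f(x)-px-\min_{x'\in[0,1]}\{f(x')-px'\}.$$
The set $\Gamma=\{(x,p)\in[0,1]^2:S_p(x)=0\}$ is a monotone curve from $(0,0)$ to $(1,1)$. An *arc* $a$ of $\Gamma$ has abscissas $I_a=[x_a,x_a+h_a]$ and slopes $[p_a,p_a+v_a]$. We call $h_a$ its *width*, $v_a$ its *height*, and $\omega_a=\sqrt{h_av_a}$ its *weight*.

If $(x',p)\in\Gamma$, then $S_p(x)=\int_{x'}^x(f'-p)$. Hence, for every slope $p$ of $a$,
$$0\le S_p\le\omega_a^2\quad\text{on }I_a.\tag{1}$$
Suppose that $n$ nonoverlapping arcs, each of width at least $h$ and height at least $v$, lie between $a$ and $a'$. On the $i$th of these, counted from $a$, we have $|f'-p|\ge(i-1)v$. Therefore,
$$S_p\ge\binom n2hv\quad\text{on }I_{a'}.\tag{2}$$

To *cut* an arc $a$ into $n$ pieces is to divide it into consecutive arcs $c$ with $h_c/h_a+v_c/v_a=2/n$. If $\omega_a=0$, any division will do. This is a planar form of Dudley's construction [9], and it gives $\omega_c\le\omega_a/n$. By (1), for each $N>0$ there is thus a set $\Pi_a$ of slopes of $a$ with
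$$|\Pi_a|\le N\omega_a+1,\qquad \min_{p\in\Pi_a}S_p\le N^{-2}\quad\text{on }I_a.\tag{3}$$

## 3. Two auxiliary variables

Short pieces of a convex graph typically resemble parabolic arcs, and all parabolic arcs are affinely equivalent. We therefore fold the pieces onto a single parabola and approximate that parabola once. Folding is the idea behind [4], where it relies on an exact symmetry. Here we need only an approximate one.

Let $\psi$ be a convex function on an interval with knots $x_0<\dots<x_n$, the endpoints included. Let $\ell_i$ be a supporting affine function at $x_i$.

**Algorithm Fold**

Step 1. Choose $G\subseteq\{0,\dots,n\}$, numbers $c_i\ge0$ for $i\in G$, and $\eta\ge0$.

Step 2. Introduce variables $u_0,u_1$ and the inequalities
$$y-\ell_i(x)\ge c_iu_{i\bmod2}-\eta\qquad(i\in G),\tag{4}$$
$$(1-\tau)u_0+\tau u_1\ge\tau(1-\tau)\qquad(\tau=0,\tfrac1n,\dots,1).\tag{5}$$

**Lemma 2.** *Let $t$ map the interval to $[0,1]$, with value $0$ at even knots and $1$ at odd knots. Put $U_0=t^2$ and $U_1=(1-t)^2$. Suppose that, for each $i\in G$, we have $c_i\le c$ and*
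$$|\psi-\ell_i-c_iU_{i\bmod2}|\le\eta\tag{6}$$
*on the knot intervals adjacent to $x_i$. Then (4)–(5) is feasible on the graph of $\psi$. On each knot interval with both ends in $G$, it implies $y\ge\psi(x)-2\eta-c/n^2$.*

*Proof.* Take $y=\psi(x)$ and $(u_0,u_1)=(U_0(x),U_1(x))$. The slack in (5) is $(t(x)-\tau)^2$. Inequality (4) follows from (6) on the intervals adjacent to $x_i$. Beyond them, convexity gives
$$\psi-\ell_i\ge(\psi-\ell_i)(x_{i\pm1})\ge c_i-\eta,$$
which suffices because $U_0,U_1\le1$.

Now let $x$ lie between two consecutive knots of $G$, and suppose that a feasible point has $y<\psi(x)-2\eta-c/n^2$. For both knots, (4) and (6) give $c_iu_{i\bmod2}<c_iU_{i\bmod2}(x)-c/n^2$. Thus $u_0<U_0(x)-n^{-2}$ and $u_1<U_1(x)-n^{-2}$. This violates (5) for the $\tau$ nearest to $t(x)$. □

**Theorem 2.** *Fix $\phi$ and let $m\to\infty$.*

*(a) There are $(m,2)$-relaxations with projective error $o(m^{-2})$.*

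*(b) If $\phi\in C^4[x^l,x^u]$ and $\phi''>0$, there are $(m,2)$-relaxations with projective error $O(m^{-4})$.*

*(c) Under the assumptions of (b), for each fixed $j$, every $(m,j)$-relaxation has projective error $\Omega(m^{-2-2\lfloor j/2\rfloor})$.*

*Proof.* (a) Take $\psi=f$ from Lemma 1 and fix $\delta>0$. Let $x_i=i/n$, let $t$ be linear between knots, and put $\eta=\delta/n^2$. Let $G$ consist of the indices for which (6) holds with some $c_i\in[0,\delta]$. By Lemma 2, the vertical error is at most $3\delta/n^2$ on intervals with both ends in $G$. Call the other intervals bad.

Monotone functions are differentiable almost everywhere. So for almost every $x$, all subgradients at $x'$ equal $f'(x)+f''(x)(x'-x)+o(|x'-x|)$. If $x_i$ is within $1/n$ of such an $x$, integration gives
$$f(x')-\ell_i(x')=\tfrac12f''(x)(x'-x_i)^2+o(n^{-2})\qquad(|x'-x_i|\le1/n).$$
On this range, $U_{i\bmod2}(x')=n^2(x'-x_i)^2$. Hence $i\in G$ for large $n$, with $c_i=f''(x)/(2n^2)$. By dominated convergence, the total length $\beta_n$ of the bad intervals tends to zero.

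Cover the bad intervals by supporting lines, using (3) with $N=n/\sqrt\delta$. The corresponding arcs have total weight at most $\sqrt{\beta_n}$, by the Cauchy–Schwarz inequality. For large $n$, we therefore add at most $n\sqrt{\beta_n/\delta}+n\le2n$ lines. Lemma 1 gives a $(4n+5,2)$-relaxation with error at most $3L\theta\delta/n^2$. Since $\delta$ is arbitrary, (a) follows.

(b) Take $\psi=\phi$ and $G=\{0,\dots,n\}$. Choose the knots to maximize the area of the convex hull of the corresponding points of the graph. They are distinct by strict convexity. The tangent at each interior knot is parallel to the chord through its two neighbours. We may therefore define
$$c_i=(\phi-\ell_i)(x_{i-1})=(\phi-\ell_i)(x_{i+1}),$$
using the single neighbour when $i\in\{0,n\}$.

Put $h_i=x_{i+1}-x_i$. By Taylor's theorem, $\phi''(\zeta)h_{i-1}^2=\phi''(\zeta')h_i^2$ for some $\zeta,\zeta'\in[x_{i-1},x_{i+1}]$. Since $\log\phi''$ is Lipschitz, $|\log(h_i/h_{i-1})|=O(h_{i-1}+h_i)$. Summation shows that all $h_i$ are comparable. Thus $h_i=O(1/n)$ and $c_i=O(n^{-2})$.

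For $x=x_i+sh_i$ with $s\in[0,1]$, let $\alpha=(\phi-\ell_i)(x)/c_i$ and $\beta=(\phi-\ell_{i+1})(x)/c_{i+1}$. With $\kappa=\phi'''(x_i)/(3\phi''(x_i))$, expansion gives
$$\alpha=s^2\big(1-\kappa(1-s)h_i+O(h_i^2)\big),\qquad \beta=(1-s)^2\big(1+\kappa sh_i+O(h_i^2)\big).$$
The first-order terms cancel in $r=\sqrt\alpha+\sqrt\beta$, so $r=1+O(n^{-2})$. This is the fourth-order accuracy of parabolic arcs, familiar from geometric Hermite interpolation [11].

Set $t=\sqrt\alpha/r$ for even $i$ and $t=\sqrt\beta/r$ for odd $i$. Then $U_{i\bmod2}=\alpha/r^2$ and $U_{(i+1)\bmod2}=\beta/r^2$, so (6) holds with $\eta=O(n^{-4})$. Lemma 2 gives vertical, and hence projective, error $O(n^{-4})$ with $2n+2$ inequalities.

(c) By the upper bound theorem [13], a polyhedron defined by $m$ inequalities in fixed dimension $j+2$ has $O(m^{1+\lfloor j/2\rfloor})$ faces. Distinct edges of its projection have distinct faces as preimages. Hence $\phi^o$, if finite, is affine on an interval of length $h=\Omega(m^{-1-\lfloor j/2\rfloor})$. The vertical error there is $\Omega(h^2)$. So is the projective error, since $\phi$ is Lipschitz. □

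*Remark 1.* Part (b) covers the logarithmic, exponential and monomial terms of [17], after a change of sign if necessary, on closed intervals where they are smooth and their second derivative does not vanish. By part (c), neither (a) nor (b) holds with one auxiliary variable.

## 4. Bounds that depend only on $k$

The estimates in Theorem 2 depend on the function. The next result is uniform, as Theorem 1 is.

**Theorem 3.** *For each $\gamma\in(0,1)$, there are constants $j_\gamma$ and $C_\gamma$ such that the following holds for all $\phi$ and $\epsilon$ with $k\ge2$.*

*(a) There is an $(m,j_\gamma)$-relaxation with projective error at most $\epsilon$ and $m\le C_\gamma\sqrt k/\log^\gamma k$.*

*(b) If $j_\gamma\le j\le k^{1/4}/\sqrt{\log k}$, there is an $(m,j)$-relaxation with projective error at most $\epsilon$ and*
$$m\le\frac{C_\gamma\sqrt k}{j\log^\gamma k}.$$

In the proof, one inequality stands for many tangents on distant parts of the curve. Sharing inequalities in this way, and absorbing the unwanted terms in the large slack between distant parts, is due to Shitov [16] and Kwan, Sauermann and Zhao [12]. To keep the dimension fixed, we store the different tangents in successive digits of the same coefficients. This was suggested by bit extraction in neural networks [3] and by the logarithmic factor in the VC-dimension of intersections of halfspaces [7].

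### 4.1. Relaxations from nonnegative functions

Fix a normalized $f$ and $N\ge1$, and put $\nu=N^{-2}$. Let $\mathcal G$ be a finite set of bounded nonnegative functions on $[0,1]$. Its *rank* is the dimension of its span modulo $\operatorname{span}\{1,x,f\}$. We say that $\mathcal G$ *serves* an arc $a$ if there is a finite set $\Pi$ of slopes of $a$ such that
$$\min_{p\in\Pi}S_p\le\nu\ \text{ on }I_a,\qquad S_p+28\nu\in\operatorname{cone}\mathcal G\quad(p\in\Pi).$$
Size and rank are subadditive under unions, and a set that serves arcs covering $\Gamma$ serves $\Gamma$. By (3), an arc $a$ can be served *directly*, by at most $N\omega_a+1$ functions of rank zero.

The next lemma is a form of Yannakakis's factorization principle [18].

**Lemma 3.** *Let $f$ be nonaffine, and let $\mathcal G$ serve $\Gamma$ with size $m$ and rank $j$. Then some system of $m$ inequalities with $j$ auxiliary variables is feasible on the graph of $f$ and implies $y\ge f(x)-29\nu$ for $x\in[0,1]$.*

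*Proof.* Extend $1,x,f$ by $\xi_1,\dots,\xi_j$ to a basis of a space containing $\mathcal G$. Write each member of $\mathcal G$ in this basis, replace $f$ and the $\xi_i$ by variables, and require the result to be nonnegative. The values $y=f(x)$, $\xi_i=\xi_i(x)$ are feasible. Identities between functions hold coefficientwise, so the system implies $y\ge f(x)-S_p(x)-28\nu$ for each $p\in\Pi$. □

Every finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. To see this, take a basis of maximum volume and apply Cramer's rule.

**Lemma 4.** *Let $\mathcal E$ be a finite set of functions in a space of dimension at most $q$, and let $W$ be a function with $|E|\le W$ for all $E\in\mathcal E$. There are at most $2q$ nonnegative functions of the form $W\pm E$ whose cone contains every $qW-E$.*

*Proof.* Choose $E_1,\dots,E_q\in\mathcal E$, with repetitions if necessary, so that each $E$ equals $\sum c_iE_i$ with $|c_i|\le1$. Then $qW-E=\sum(W-c_iE_i)$, and each term is a convex combination of $W\pm E_i$. □

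We also need to enclose the tangents of an arc in a small polygon. For $\omega_a>0$, put
$$s_a(x)=(x-x_a)/h_a,\qquad S_a^{A,B}=S_{p_a}-As_a+B,$$
$$\Omega_a=\{(A,B)\in[0,\omega_a^2]^2:\ S_a^{A,B}(x_a+h_a)\ge0\}.$$
The polygon $\Omega_a$ has at most five vertices.

**Lemma 5.** *For each slope $p$ of $a$, we have $S_p=S_a^{A,B}$ for some $(A,B)\in\Omega_a$. For every $(A,B)\in\Omega_a$, the function $S_a^{A,B}$ is nonnegative outside $I_a$ and satisfies (2).*

*Proof.* For the first claim, take $A=(p-p_a)h_a$ and $B=S_p(x_a)$. For the second, $S_a^{A,B}\ge S_{p_a}$ to the left of $I_a$. To the right, $S_a^{A,B}\ge S_{p_a+v_a}$, because the difference is affine, nondecreasing, and nonnegative at $x_a+h_a$. □

### 4.2. Storing symbols in digits

Let $M,T,R,Q$ be positive integers with $Q$ even, $Q\ge4T+4$ and $Q^M\le R$. A *site* is a pair $(l,n)$ with *layer* $l\in\{1,\dots,M\}$ and $n\in\mathbb Z^2$. Each site has a nonempty list of at most $T$ *symbols* from $\mathcal D=\{0,\dots,Q-1\}^2$. It also has a random shift $\sigma_{l,n}$, uniform in $\mathcal D$ and independent of the other shifts.

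A *code* is a pair $(w,z)\in\mathbb Z^2\times[0,1)^2$. Its *position* in layer $l$ is $u_l=w+Q^lz$. It *visits* the site $(l,n)$ with $n=\lfloor u_l\rfloor$, and there it *displays* the symbol $(\lfloor Qu_l\rfloor-\sigma_{l,n})\bmod Q$.

**Lemma 6.** *One can choose $8TR^2$ codes, depending on the shifts, such that:*

1. *all positions lie in $[-R,2R]^2$;*
2. *each code displays a listed symbol at every site it visits;*
3. *for each site with $n\in\{0,\dots,R-1\}^2$, all its symbols are displayed with probability at least $1-2/T$.*

*Proof.* Index the codes by $w\in\{-R,\dots,R-1\}^2$ and $i\in\{0,\dots,2T-1\}$. Write $z=\sum_{l=0}^Md_lQ^{-l-1}$ with $d_l\in\mathcal D$. Put $d_0=(2i,2\pi(w))$, where $\pi(w)\in\{0,1,2,3\}$ numbers the class of $w$ modulo 2.

The site visited in layer $l$ depends only on $w,d_0,\dots,d_{l-1}$, and $\lfloor Qu_l\rfloor\equiv d_l\pmod Q$. Treat the layers in increasing order. At each site, assign a listed symbol to every visitor without looking at the shift, using all symbols if there are at least $T$ visitors. Let $d_l$ be the assigned symbol plus the shift, modulo $Q$. This gives properties 1 and 2. Conditionally on the earlier layers, each $d_l$ is uniform, and the digits of codes at different sites are independent.

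Fix a site $(l,n)$ as in property 3. A code visits it with probability $Q^{-2(l-1)}$ if
$$w\in n-Q^{l-1}d_0-\{0,\dots,Q^{l-1}-1\}^2,$$
and otherwise never. These boxes lie in the range of $w$. For $l\ge2$, each parity class fills a quarter of each box. For $l=1$, exactly one $w$ qualifies for each $i$. In both cases, the expected number of visitors is $2T$.

We claim that two distinct codes cannot meet in two layers, whatever their later digits are. Put $\Delta_l=\|\lfloor Q^lz\rfloor-\lfloor Q^lz'\rfloor\|_\infty$. If $\Delta_l\ge2$, then $\Delta_{l+1}\ge Q\Delta_l-(Q-1)>\Delta_l$. A meeting in layer $l$ gives $\Delta_l=\|w-w'\|_\infty$. Two meetings therefore force $\|w-w'\|_\infty\le1$ and $\|d_0-d_0'\|_\infty=\Delta_1\le1$. By the choice of $d_0$, the codes coincide.

For each code, at most one digit string $d_1,\dots,d_{l-1}$ leads to $(l,n)$. By the claim, the resulting routes of two codes share no earlier site. Their visits to $(l,n)$ are thus independent events. The number of visitors has variance at most $2T$, and Chebyshev's inequality gives property 3. □

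### 4.3. Sharing inequalities in fixed dimension

Let $M\ge100$ be an integer and $b=M^{10}$. Form a tree with root $\Gamma$ by cutting every arc into $b$ children. Level $t$ has $b^t$ arcs, each of weight at most $b^{-t}$. A child $a$ of $P$ is *regular* if $\omega_P>0$, $h_a\ge h_P/(2b)$ and $v_a\ge v_P/(2b)$.

**Lemma 7.** *Suppose that $Z=Nb^{-t}$ satisfies $Z\ge bM$ and $Z^{8M}\le N$. Then all regular children of the arcs at level $t$ can be served by a set of size $O(N/M)$ and rank at most $4200$.*

*Proof.* Put $\lambda=b^{-t-1}$. There are $b^{t+1}\le N/M$ children in all.

**Step 1: separated classes.** Call a parent *thin* if its width or height is less than $b^{-t}/M^2$. By the Cauchy–Schwarz inequality, thin parents have total weight at most $2/M$. In every other parent, call the first $M^9$ and the last $M^9$ regular children *guards*, taking all of them if there are fewer than $2M^9$. The guards also have total weight at most $2/M$. We serve the guards and the children of thin parents directly, using at most $5N/M$ functions.

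Call the remaining regular children, and their parents, *active*. Number the active parents along $\Gamma$. Divide them into at most $M$ blocks of $R^2$ consecutive parents, the last possibly shorter, where $R=\lceil\sqrt{b^t/M}\rceil$.

Classify an active child by the parity of its block and by its position among its active siblings modulo 150. There are 300 classes, so it suffices to serve one class with size $O(N/M)$ and rank at most 14. Fix a class, and number the blocks of its parity consecutively as layers. The intervals $I_a$ of the class are disjoint.

**Step 2: tangents as points.** A *snake* is a numbering of a square grid in which consecutive points are at distance one. Put $\mu=M^6\lambda$. For an active parent $P$, put $\lambda_P=\omega_P/b$. Then $\lambda/M^2\le\lambda_P\le\lambda$, and the children of $P$ have weight at most $\lambda_P$.

Give the successive arcs $a$ of the class within $P$ the *centres*
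$$\rho_a=(4\lambda,4\lambda)+4\lambda_Pg_a,$$
where $g_a$ follows a snake in $\{0,\dots,M^5-1\}^2$. They lie in the square $[0,8\mu/M]^2$, at distance at least $4\lambda$ from its boundary. For $p\in\Pi_a$, write $S_p=S_a^{A,B}$ as in Lemma 5, and define the *target* of $p$ as
$$\rho_a+\Big(A/\lambda_P,\ \sqrt{B+\lambda_P^2-A^2/\lambda_P^2}\Big).\tag{7}$$
Its squared distance from $\rho_a$ is $B+\lambda_P^2\le2\lambda_P^2$.

Place the parents of each layer on sites along a snake in $\{0,\dots,R-1\}^2$. Put $T=\lceil2Z\rceil$ and $Q=2M\lceil Z\rceil^2$. A parent has at most $b(N\lambda+1)\le T$ targets $\xi$, and we list their symbols $\lfloor Q\xi/\mu\rfloor$ at its site. Sites without targets receive an arbitrary symbol. We have $Q\le Z^3$ and $R^2\ge N/(ZM)\ge Z^{6M}$, so Lemma 6 applies. It produces $8TR^2=O(N/M)$ codes.

A parent *succeeds* if all its symbols are displayed and both coordinates of its shift are less than $Q(1-8/M)$. It fails with probability at most $2/T+16/M\le17/M$. Fix shifts for which at most $17b^t/M$ parents fail. Serve their arcs directly, using $O(N/M)$ functions, and remove these arcs from the class.

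For a successful parent at site $(l,n)$, translate its centres and targets by $\mu(n+\sigma_{l,n}/Q)$. Its square now lies in $\mu(n+[0,1]^2)$, and adding the shift to its symbols causes no wrap-around. If a code displays the symbol of a target, then $\mu u_l$ is within $\tau=2\mu/Q$ of that target. Since $\tau\le M^5\lambda/Z^2$ and $\lambda^2/Z^2=\nu/b^2$,
$$\tau\le\lambda_P/2,\qquad5\lambda\tau\le\nu.\tag{8}$$

**Step 3: distances and slacks.** For arcs $a,a'$ of the class, with parents $P,P'$ and layers $l_a,l_{a'}$, put
$$D(a,a')=\|\rho_a-\rho_{a'}\|^2+\mu^2R^2(l_a-l_{a'})^2.$$
For $a\ne a'$, the spacing and the margins in Step 2 give
$$D(a,a')\ge16\max\{\lambda_P^2,\lambda_{P'}^2\}.\tag{9}$$
We claim that, for $a\ne a'$ and $(A,B)\in\Omega_a$,
$$S_a^{A,B}\ge141\,D(a,a')\quad\text{on }I_{a'}.\tag{10}$$

Suppose first that $P=P'$ and that the arcs are $e$ steps apart in the class. Then $D(a,a')\le16e^2\lambda_P^2$, and $150e-1$ regular children lie between them. By (2) and Lemma 5, the slack is at least $\binom{150e-1}{2}\lambda_P^2/4\ge148^2e^2\lambda_P^2/8$. This gives (10).

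Otherwise, let the numbers of $P$ and $P'$ differ by $e$. Between $a$ and $a'$ lie $2e$ groups of $M^9$ guards. Each group spans an arc of width and height at least $M^7\lambda/2=M\mu/2$. The slack is therefore at least $e^2M^2\mu^2/4$.

Within one layer, $\|\rho_a-\rho_{a'}\|\le\mu(e+\sqrt2)$. For different layers, $e\ge R^2|l_a-l_{a'}|$, because alternate blocks were skipped. In both cases $D(a,a')\le9e^2\mu^2$, and (10) follows from $M\ge100$.

**Step 4: the functions.** Let $X$ be the union of the intervals of the class. All functions defined in this step vanish outside $X$. For each code and $x\in I_a$, put $u=\mu(w+Q^{l_a}z)$ and
$$H_{w,z}(x)=S_{p_a}(x)-\lambda_P(u-\rho_a)_1\,s_a(x)+\|u-\rho_a\|^2-\lambda_P^2+\nu.\tag{11}$$
If $u$ is the target of $p\in\Pi_a$, then (7) shows that this equals $S_p(x)+\nu$. Moving $u$ by at most $\tau$ changes it by at most $(1+2\sqrt2)\lambda_P\tau+\tau^2\le\nu$, by (8). Hence a code displaying the symbol of $p$ at the site of $P$ satisfies
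$$S_p\le H_{w,z}\le S_p+2\nu\quad\text{on }I_a.\tag{12}$$

Any code to which (12) does not apply either visits another site in layer $l_a$, or lies within $\tau$ of a target of a sibling of $a$. In either case, $r=\|u-\rho_a\|\ge2\lambda_P$. Then $H_{w,z}\ge r^2-\lambda_Pr-\lambda_P^2\ge0$ on $I_a$. Thus every $H_{w,z}$ is nonnegative.

As a polynomial in $(w,z)$, expression (11) is a combination of
$$1,\quad w_1,\quad w_2,\quad z_1,\quad z_2,\quad\|w\|^2,\quad w\cdot z,\quad\|z\|^2.$$
Let $\mathcal V$ be spanned by the eight coefficient functions, and by the six functions that on each $I_a$ equal
$$S_{p_a},\quad s_a,\quad(\rho_a)_1,\quad(\rho_a)_2,\quad l_a,\quad\|\rho_a\|^2+\mu^2R^2l_a^2.$$
Then $\dim\mathcal V\le14$. The coefficient of $\|w\|^2$ is a multiple of the indicator of $X$. So $\mathcal V$ contains the functions $D_a$ and $Y^{A,B}$ defined on each $I_{a'}$ by
$$D_a=D(a,a'),\qquad Y^{A,B}=S_{p_{a'}}-As_{a'}+B.$$
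For $(A,B)\in\Omega_a$, we have $Y^{A,B}=S_a^{A,B}$ on $I_a$. Elsewhere, $|Y^{A,B}|\le D_a$ by (1) and (9).

**Step 5: recovering the tangents.** Fix $a$ and $p\in\Pi_a$, and write $S_p=S_a^{A,B}$. Choose a code that displays the symbol of $p$ at the site of $P$, and put $E_p=H_{w,z}-Y^{A,B}$.

Let $a'\ne a$, and let $u$ be the scaled position of this code in layer $l_{a'}$. Then $\|u-\rho_{a'}\|^2\le8D(a,a')$. In the same layer, this follows from $\|u-\rho_a\|\le2\lambda_P$ and (9). In a different layer, it follows from property 1 of Lemma 6. By (9) and (11), $H_{w,z}\le\nu+9D_a$ outside $I_a$. Together with (12), this gives
$$|E_p|\le W_a:=2\nu+10D_a\quad\text{on }[0,1].$$

Now write
$$S_p+28\nu=H_{w,z}+\big[14W_a-E_p\big]+\big[S_a^{A,B}-Y^{A,B}-140D_a\big].$$
By Lemma 4, the first bracket lies in the cone of at most 28 nonnegative functions that depend only on $a$.

The second bracket is affine in $(A,B)$. For every $(A,B)\in\Omega_a$, it vanishes on $I_a$, is nonnegative outside $X$ by Lemma 5, and is nonnegative on the other intervals by (10). It is therefore a convex combination of the at most five nonnegative functions given by the vertices of $\Omega_a$.

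The class is served by the functions $H_{w,z}$ and at most 33 further functions for each arc. These number $O(N/M)$, and all lie in $\mathcal V+\operatorname{span}\{1,x,f\}$. □

### 4.4. Proof of Theorem 3

**Part (a).** Fix an integer $r$ with $r/(r+1)>\gamma$. For large $N$, put
$$K=\Big\lfloor c\,(\log N/\log\log N)^{1/(r+1)}\Big\rfloor,\qquad M=K^r,\qquad b=M^{10}.$$
Let $t_1$ be the largest integer with $b^{t_1}\le N/M$, and let $t_0=t_1-rK$. For $t_0\le t<t_1$, we have $bM\le Nb^{-t}\le b^{rK+2}$. If $c=c(r)>0$ is small enough, then $8M(rK+2)\log b\le\log N$. Thus $t_0\ge0$, and Lemma 7 applies at all these levels.

An irregular child $a$ of $P$ has $\omega_a\le\frac{\sqrt3}{2}\,\omega_P/b$. Consequently,
$$\omega_a\le7(\omega_P/b-\omega_a).\tag{13}$$
The differences $\omega_P/b-\omega_a$ are nonnegative for all children of $P$, and their sum is the weight lost by cutting $P$.

Start with all arcs at level $t_0$, which have total weight at most one, and perform $r$ rounds as follows. Suppose the unserved arcs lie at level $t$ and have total weight $\Phi$. The total weight of their descendants does not increase with the level. It therefore drops by at most $\Phi/K$ between some levels $t'$ and $t'+1$, where $t\le t'<t+K$. Apply Lemma 7 at level $t'$. Only irregular descendants at level $t'+1$ remain, and by (13) their total weight is at most $7\Phi/K$.

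After $r$ rounds, at most $b^{t_1}\le N/M$ arcs remain, of total weight at most $7^r/M$. Serve them directly. In all, we have used $O_r(N/M)$ functions, of rank at most $4200r$.

Put $q=j_\gamma=4200r+3$. Serving $\Gamma$ directly when $N$ is small, we conclude that for every normalized $f$ and every $N\ge1$,
$$\Gamma\text{ can be served with rank at most }q-3\text{ and size at most }F(N)=\frac{CN}{(1+\log N)^\gamma}.\tag{14}$$
Here $C$ depends only on $\gamma$, and $F$ is increasing. Lemmas 1 and 3 with $N=\sqrt{29k}$ give (a).

**Part (b).** This step follows the sharing argument of [12]. Put $J=\lfloor j/q\rfloor$ and cut $\Gamma$ into $J$ arcs. Serve those of weight at most $1/N$ directly. Group the others by the powers of two $h,v$ for which $h_a\in(h,2h]$ and $v_a\in(v,2v]$. Split each group into $16q$ classes by position within the group modulo $16q$.

Fix a class and put $\Delta=116hv$. Since $\nu\le4hv$, we have $S_p+28\nu\le\Delta$ on $I_a$ for each slope $p$ of $a$. For distinct $a,a'$ in the class, Lemma 5 gives
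$$S_a^{A,B}\ge\binom{16q-1}{2}hv\ge q^2\Delta\quad\text{on }I_{a'}\qquad((A,B)\in\Omega_a).\tag{15}$$

Apply (14), with parameter $N\omega_a$, to the normalized function $s\mapsto S_{p_a}(x_a+h_as)/\omega_a^2$. This gives nonnegative functions $g_{a,i}$ that serve $a$ when all identities are restricted to $I_a$. Scale each to have supremum one, discarding zero functions, and extend it by zero outside $I_a$. They lie in a space $\mathcal V_a$ of dimension at most $q$ that contains $\mathbf 1_{I_a}$, $x\mathbf 1_{I_a}$ and $f\mathbf 1_{I_a}$.

By repeating functions, we may use one index set, of size at most $F(2N\sqrt{hv})$, for the whole class. Put $g_i=\sum_ag_{a,i}$.

Let $p$ be one of the slopes selected for $a$. By Carathéodory's theorem, $(S_p+28\nu)\mathbf 1_{I_a}=\sum_ic_ig_{a,i}$ with $c_i\ge0$ and at most $q$ nonzero terms. Each $c_i$ is at most $\Delta$. Hence $E_{a'}=\sum_ic_ig_{a',i}$ lies between $0$ and $q\Delta\mathbf 1_{I_{a'}}$. We have
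$$S_p+28\nu=\sum_ic_ig_i+\sum_{a'\ne a}\big[q^2\Delta\mathbf 1_{I_{a'}}-E_{a'}\big]+\Big[(S_p+28\nu)(1-\mathbf 1_{I_a})-q^2\Delta\sum_{a'\ne a}\mathbf 1_{I_{a'}}\Big].$$
By Lemma 4, $2q$ nonnegative functions for each $a'$ generate all brackets of the first kind. By Lemma 5 and (15), five for each $a$ generate those of the second kind.

Over all classes, the rank is at most $\sum_a\dim\mathcal V_a\le qJ\le j$. Since $h_a+v_a=2/J$, each value of $hv$ occurs in $O(1)$ groups. These values are powers of two between $\nu/4$ and $J^{-2}$. Summing separately the terms with argument above and below $\sqrt{N/J}$ gives
$$\sum_{\text{groups}}F\big(2N\sqrt{hv}\big)=O(F(N/J)).$$
The total size is thus $O_\gamma(F(N/J)+J)$. For $N=\sqrt{29k}$ and $j$ in the stated range, this is $O_\gamma(\sqrt k/(j\log^\gamma k))$. Lemmas 1 and 3 complete the proof. □

*Remark 2.* The constants in Theorem 3 are far too large for computation. The theorem also reduces only the size of the linear program: the construction may still use on the order of $\sqrt k$ tangents as data.

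## 5. A lower bound

We adapt the rounding argument of Rothvoß [15] to keep track of the dimension. The test polygons are those of [10].

**Theorem 4.** *There is a constant $c>0$ with the following property. For all sufficiently large $k_0$ and all $j\ge0$, there are $\phi$ and $\epsilon$ with $L\theta/\epsilon\le k_0$ such that every $(m,j)$-relaxation with projective error at most $\epsilon$ has*
$$m\ge\frac{c\sqrt{k_0}}{(j+1)\log k_0}.$$

*Proof.* Put $n=\lfloor\sqrt{k_0}/4\rfloor$, $\epsilon=1/(5n^2)$ and $w_i=(i/n,i^2/n^2)$. For nonempty $V\subseteq\{1,\dots,n-1\}$, let $\phi_V$ be the piecewise linear function with vertices $w_i$, $i\in V\cup\{0,n\}$. Here $L\le2$ and $\theta\le\pi/2$, so $L\theta/\epsilon\le k_0$.

Suppose that every $\phi_V$ has an $(m,j)$-relaxation with error at most $\epsilon$, where $1\le m\le n$. Add the inequalities $0\le x\le1$ and $1\ge0$. For $0<i<n$, define
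$$G_i(x,y)=y-\frac{2ix}{n}+\frac{i^2-1/2}{n^2},\qquad\text{so that}\qquad G_i(w_r)=\frac{(r-i)^2-1/2}{n^2}.$$
If $i\notin V$, then $G_i\ge1/(2n^2)$ on the graph of $\phi_V$. The gradient of $G_i$ has norm at most $\sqrt5$, and $G_i$ increases with $y$. Hence $G_i\ge0$ on the relaxation. By Farkas's lemma, $G_i$ is a nonnegative combination of the $m+3$ defining forms.

Lift each vertex $w_r$ to a feasible vector $(1,w_r,\xi_r)$. Choose a maximum-volume basis among these vectors; it has $q\le\min\{j+3,n+1\}$ members. Discard the forms that vanish on their span. Scale each other form to have maximum one on the lifted vertices. Since $G_i(w_r)\le1$, the remaining Farkas multipliers are at most one.

Record the indices of the basis vectors, and the values of the forms on them rounded to multiples of $\tau=n^{-5}$. This takes $O((m+3)(j+3)\log n)$ bits.

We claim that the record determines $V$. An index $i$ lies in $V$ exactly when some combination of the basis vectors, with coefficients in $[-1,1]$, begins with $(1,w_i)$ and gives every rounded form a value of at least $-q\tau$. If $i\in V$, its lift is such a combination. If $i\notin V$, such a combination would give every exact form a value of at least $-2q\tau$. It would follow that
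$$-\frac1{2n^2}=G_i(w_i)\ge-2(m+3)q\tau,$$
which is false for large $n$.

There are $2^{n-1}-1$ sets $V$, so $(m+3)(j+3)\log n=\Omega(n)$. □

*Remark 3.* Theorem 4 shows that Theorem 3 fails for every $\gamma>1$. It also shows that the smoothness assumption in Theorem 2(b) cannot be replaced by a bound on $L\theta$.

## 6. Conclusions

Two auxiliary variables are necessary and sufficient for superquadratic convergence on every fixed convex function covered by Theorem 1. For $C^4$ functions with positive second derivative, they give exactly quartic convergence. A larger constant number of variables improves the bound of Theorem 1 uniformly over all instances. For $j_\gamma\le j\le k^{1/4}/\sqrt{\log k}$, the worst-case number of inequalities lies between constant multiples of $\sqrt k/(j\log k)$ and $\sqrt k/(j\log^\gamma k)$.

We have not settled whether $\gamma=1$ is attainable with a bounded number of variables, or whether two variables give a uniform $o(\sqrt k)$ bound.
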